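**Highlights**

Claude

*Autonomous unpublished manuscript*

- Fan's Expected Shortfall regret certificate does not need the Dvoretzky–Kiefer–Wolfowitz–Massart inequality.
- For bounded i.i.d. returns, averaging over loss thresholds gives the same validation radius.
- One three-line comparison leads from audit portfolios to true regret.
- The coverage coefficient in the uniform regret bound falls from 4 to 3, which is best possible.

# An Elementary Proof of the Validation-Calibrated Regret Certificate for Expected Shortfall

**Abstract**

Fan showed that validating fixed risk engines on finitely many audit portfolios controls true Expected Shortfall regret over a long-only portfolio polytope. The guarantee holds with high probability for bounded returns and an independent i.i.d. validation sample, whenever some aggregation of the engines passes validation. Its proof relies on the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's sharp constant. We give a short, self-contained proof that uses no uniform bound on the empirical distribution function. Jensen's inequality reduces the statistical step to the moment generating function of one Bernoulli variable, and a three-line comparison then bounds the regret. The assumptions, validation radius, ambiguity set, and confidence level are unchanged. The audit-coverage coefficient improves from 4 to 3, and an example shows that 3 is optimal in the uniform regret approximation.

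*Keywords:* Expected Shortfall, model validation, minimax regret, Jensen's inequality, finite-sample guarantee

## 1. Introduction

A risk engine can be audited on only finitely many portfolios, while an optimizer may select any point of a continuous domain. Fan (n.d.) bridges this gap for Expected Shortfall (ES). Validation data determine which convex aggregations of the engines are retained, and the portfolio minimizes worst-case regret over those aggregations. The main result is Theorem 6.1 of that paper, with its Corollaries 6.2 and 6.3. For bounded returns and an independent i.i.d. validation sample, it states that with probability at least $1-\beta$, if any aggregation is retained, then

$$
|\text{worst-case regret}-\text{true regret}|\le \Gamma_T:=\delta+4e_T+4\bar Rh
$$

at every feasible portfolio. Here $\delta$ is the validation tolerance, $e_T$ the statistical radius, $\bar R$ the return bound, and $h$ the covering radius of the audit library.

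The deepest ingredient of that proof is the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with the sharp constant of Massart (1990), which supplies the value of $e_T$. Reeve (2024) replaced Massart's long argument by a martingale proof, and Le Boudec (2026) gave a further simplification. The simplest earlier proof of the certificate known to us is therefore Fan's argument combined with one of these proofs of DKW.

We show that DKW can be omitted. The ES estimation error is bounded by an *average* of distribution-function errors over loss thresholds. Jensen's inequality passes the exponential-moment bound for a single threshold to that average with no loss in the constants.

The contributions are the following.

(i) We obtain Fan's radius $e_T$, with exactly the same constants, from a Bernoulli calculation.

(ii) We compare regrets directly. One short argument replaces the set-containment theorem, the domain-discrepancy theorem, and the regret-transfer lemma of the original proof.

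(iii) This comparison gives $3\bar Rh$ in place of $4\bar Rh$. We show that no smaller universal coefficient is possible in the uniform approximation.

The model, the certificate, and the use of Lipschitz continuity with nearest audit portfolios are due to Fan. Concentration of empirical ES for bounded losses goes back to Brown (2007), and Thomas and Learned-Miller (2019) derive such bounds from DKW. Prashanth and Bhat (2022) bound the ES error by the integrated distribution-function error, which is the Wasserstein distance, and then invoke concentration theorems for that distance. We use the same reduction.

The closest antecedent of our averaging step is in Mehta et al. (2022), who integrate pointwise second-moment bounds over thresholds. Averaging exponential moments is also a standard device, notably in PAC-Bayesian analysis; Mhammedi et al. (2020) average over hypotheses in an ES setting. The Bernoulli estimate is due to Hoeffding (1963). Neither these tools nor the resulting tail bound is new. Our observation is that they suffice for the full certificate, and we prove each estimate where it is used.

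Section 2 fixes the setting. Sections 3 and 4 contain the entire proof. Section 5 recovers Fan's intermediate theorems and gives the sharpness example. Section 6 discusses limitations and concludes.

## 2. Portfolio environment and validation design

### 2.1. Risk functions

Let $\mathcal X$ be a nonempty compact polytope contained in $\{x\in\mathbb R^n:x\ge0,\ \mathbf 1^\top x=1\}$. Fix $\alpha\in(0,1)$ and put $p=1-\alpha$. Following Rockafellar and Uryasev (2002), define

$$
\mathrm{ES}_\alpha(L)=\min_{\zeta\in\mathbb R}\Big\{\zeta+\frac1p\,\mathbb E[L-\zeta]_+\Big\}. \tag{2.1}
$$

Let $P_0$ be the true law of the return vector $R$, and let $P_1,\dots,P_M$ be the finite scenario laws of the candidate engines. For $m=0,\dots,M$, and for $q$ in the probability simplex $\Delta_M$, set

$$
f_m(x)=\mathrm{ES}_\alpha^{P_m}(-x^\top R),\qquad f_q(x)=\sum_{m=1}^M q_mf_m(x).
$$

### 2.2. Assumptions

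The design consists of an audit library $\mathcal B=\{b_1,\dots,b_J\}\subseteq\mathcal X$, a tolerance $\delta\ge0$, and a level $\beta\in(0,1)$. Let $\mathcal G$ be the $\sigma$-field generated by the training data, the engines, and this design. Probabilities and expectations are conditional on $\mathcal G$ throughout. The assumptions are those of Fan.

**Assumption 2.1 (Independence).** *The validation returns $R_1^v,\dots,R_T^v$ are independent of the training data and, given $\mathcal G$, are i.i.d. with law $P_0$.*

**Assumption 2.2 (Boundedness).** *For a known $\bar R>0$, we have $\|R\|_\infty\le\bar R$ almost surely under each of $P_0,\dots,P_M$.*

**Assumption 2.3 (Fixed design).** *The engines, $\mathcal B$, $\delta$, and $\beta$ are chosen before the validation returns are seen.*

### 2.3. Acceptance set and regret

Write $\theta_j=f_0(b_j)$, and define its estimator and the validation radius by

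$$
\hat\theta_j=\min_{\zeta\in\mathbb R}\Big\{\zeta+\frac1{pT}\sum_{t=1}^T[-b_j^\top R_t^v-\zeta]_+\Big\},
\qquad
e_T=\frac{2\bar R}{p}\sqrt{\frac{\log(2J/\beta)}{2T}}. \tag{2.2}
$$

The aggregations that pass validation form the set

$$
\widehat{\mathcal Q}_\delta=\Big\{q\in\Delta_M:\ \big|[f_q(b_j)-f_q(b_k)]-[\hat\theta_j-\hat\theta_k]\big|\le\delta+2e_T\ \text{ for all }j,k\Big\}. \tag{2.3}
$$

The true and aggregated regrets are

$$
r_0(x)=f_0(x)-\min_{\mathcal X}f_0,\qquad r_q(x)=f_q(x)-\min_{\mathcal X}f_q .
$$

These minima exist by compactness and Lemma 4.1 below. When $\widehat{\mathcal Q}_\delta\ne\emptyset$, put

$$
\widehat F_\delta(x)=\sup_{q\in\widehat{\mathcal Q}_\delta}r_q(x),\qquad \widehat V_\delta=\min_{x\in\mathcal X}\widehat F_\delta(x).
$$

Finally, the audit coverage radius is $h=\sup_{x\in\mathcal X}\min_{b\in\mathcal B}\|x-b\|_1$.

## 3. Simultaneous validation error

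Let $\mathcal E_T$ be the event $\{\max_{j\le J}|\hat\theta_j-\theta_j|\le e_T\}$.

**Lemma 3.1 (Concentration by averaging).** *Under Assumptions 2.1–2.3, $\mathbb P(\mathcal E_T\mid\mathcal G)\ge1-\beta$ almost surely.*

*Proof.* Fix $j$. The losses $L_t=-b_j^\top R_t^v$ are i.i.d. and lie in $[-\bar R,\bar R]$ almost surely. Define

$$
Z(u)=\frac1T\sum_{t=1}^T\big(\mathbf 1\{L_t>u\}-\mathbb P(L_t>u)\big),
\qquad
D=\frac1{2\bar R}\int_{-\bar R}^{\bar R}|Z(u)|\,du .
$$

Since $[\ell-\zeta]_+=\int_\zeta^\infty\mathbf 1\{\ell>u\}\,du$, the objectives defining $\hat\theta_j$ and $\theta_j$ differ by $p^{-1}\int_\zeta^\infty Z(u)\,du$. The function $Z$ vanishes outside $[-\bar R,\bar R]$, so this difference is at most $2\bar RD/p$ in absolute value for every real $\zeta$. Hence

$$
|\hat\theta_j-\theta_j|\le\frac{2\bar R}{p}\,D. \tag{3.1}
$$

For a Bernoulli variable $I$ with mean $s$, let

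$$
\psi(\lambda)=\log\mathbb Ee^{\lambda(I-s)}=\log(1-s+se^\lambda)-s\lambda .
$$

Then $\psi(0)=\psi'(0)=0$ and $\psi''=w(1-w)\le1/4$, where $w=se^\lambda/(1-s+se^\lambda)$. Thus $\psi(\lambda)\le\lambda^2/8$ for all real $\lambda$, and independence gives $\mathbb Ee^{\pm\lambda TZ(u)}\le e^{T\lambda^2/8}$ for each fixed $u$.

By Jensen's inequality, Tonelli's theorem, and $e^{|z|}\le e^z+e^{-z}$, every $\lambda>0$ satisfies

$$
\mathbb Ee^{\lambda TD}\le\frac1{2\bar R}\int_{-\bar R}^{\bar R}\mathbb Ee^{\lambda T|Z(u)|}\,du\le2e^{T\lambda^2/8}. \tag{3.2}
$$

Take $\varepsilon=\sqrt{\log(2J/\beta)/(2T)}$ and $\lambda=4\varepsilon$. By (3.1) and Markov's inequality,

$$
\mathbb P(|\hat\theta_j-\theta_j|>e_T)\le\mathbb P(D>\varepsilon)\le2e^{T\lambda^2/8-\lambda T\varepsilon}=2e^{-2T\varepsilon^2}=\beta/J .
$$

Summing over $j$ finishes the proof. $\square$

## 4. From audit portfolios to the regret certificate

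### 4.1. Lipschitz continuity

**Lemma 4.1 (Lipschitz bound; Fan's Lemma 5.1).** *Under Assumption 2.2, $f_0$ and every $f_q$ are $\bar R$-Lipschitz for the $\ell_1$ norm.*

*Proof.* Let $c=\bar R\|x-y\|_1$. Under each $P_m$ we have $-x^\top R-c\le-y^\top R$ almost surely. The objective in (2.1) for $x$ at $\zeta+c$ is therefore at most $c$ plus the objective for $y$ at $\zeta$. Thus $f_m(x)\le f_m(y)+c$. Averaging with weights $q_m$ gives the same inequality for $f_q$, and $x$ and $y$ may be exchanged. $\square$

### 4.2. True regret certificate

Define

$$
\Gamma_T'=\delta+4e_T+3\bar Rh\ \le\ \Gamma_T .
$$

**Theorem 4.1 (Uniform regret approximation).** *Let Assumptions 2.1–2.3 hold. On the event $\mathcal E_T$, which has conditional probability at least $1-\beta$, if $\widehat{\mathcal Q}_\delta\neq\emptyset$, then*

$$
|\widehat F_\delta(x)-r_0(x)|\le\Gamma_T'\qquad\text{for every }x\in\mathcal X. \tag{4.1}
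$$

*Proof.* The probability bound is Lemma 3.1. Work on $\mathcal E_T$, fix $q\in\widehat{\mathcal Q}_\delta$, and let $(f,g)$ be either $(f_q,f_0)$ or $(f_0,f_q)$. Replacing $\hat\theta_j-\hat\theta_k$ by $\theta_j-\theta_k$ in (2.3) costs at most $2e_T$, so

$$
f(b)-f(b')\le g(b)-g(b')+\delta+4e_T\qquad\text{for all }b,b'\in\mathcal B .
$$

Given $x,y\in\mathcal X$, choose $b,b'\in\mathcal B$ within distance $h$ of $x$ and $y$, respectively. Lemma 4.1 and $g(b')\ge\min_{\mathcal X}g$ give

$$
\begin{aligned}
f(x)-f(y)&\le f(b)-f(b')+2\bar Rh\\
&\le g(b)-g(b')+\delta+4e_T+2\bar Rh\\
&\le g(x)-\min_{\mathcal X}g+\delta+4e_T+3\bar Rh .
\end{aligned} \tag{4.2}
$$

Let $y$ minimize $f$. The two choices of $(f,g)$ then yield $|r_q(x)-r_0(x)|\le\Gamma_T'$. Taking the supremum of $r_q(x)$ over the nonempty set $\widehat{\mathcal Q}_\delta$ gives (4.1). $\square$

**Corollary 4.2 (A posteriori and a priori certificates).** *Let Assumptions 2.1–2.3 hold. On $\mathcal E_T$, if $\widehat{\mathcal Q}_\delta\ne\emptyset$ and $\hat x\in\mathcal X$ satisfies $\widehat F_\delta(\hat x)\le\widehat V_\delta+\xi$ with $\xi\ge0$, then*

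$$
\boxed{\,r_0(\hat x)\le\widehat V_\delta+\xi+\Gamma_T'\le2\Gamma_T'+\xi .\,} \tag{4.3}
$$

*Proof.* The first inequality follows from (4.1) at $\hat x$. For the second, apply (4.1) at a minimizer $x^*$ of $f_0$ to get $\widehat V_\delta\le\widehat F_\delta(x^*)\le\Gamma_T'$. $\square$

Since $\Gamma_T'\le\Gamma_T$, this proves Theorem 6.1 and Corollaries 6.2 and 6.3 of Fan in full.

## 5. Supporting analysis

Nothing in this section is needed for the certificate.

### 5.1. Recovering the intermediate theorems

Fan's set containment and domain bound also follow from the argument above. Let $\mathcal Q_\delta$ be defined as in (2.3), with $\theta$ in place of $\hat\theta$ and $\delta$ in place of $\delta+2e_T$. On $\mathcal E_T$, exchanging $\theta$ and $\hat\theta$ changes each pairwise difference by at most $2e_T$. Hence

$$
\mathcal Q_\delta\subseteq\widehat{\mathcal Q}_\delta\subseteq\mathcal Q_{\delta+4e_T},
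$$

which is Fan's Theorem 4.1.

In the last line of (4.2), one may use $g(b')\ge g(y)-\bar Rh$ instead of $g(b')\ge\min_{\mathcal X}g$. On $\mathcal E_T$, for $q\in\widehat{\mathcal Q}_\delta$ and $x,y\in\mathcal X$, this gives

$$
\big|[f_q(x)-f_q(y)]-[f_0(x)-f_0(y)]\big|\le\Gamma_T ,
$$

which is Fan's Theorem 5.1. The regret bound never needs the return from $b'$ to $y$, and this accounts for the saving of $\bar Rh$.

### 5.2. Why the coverage coefficient cannot be reduced

**Proposition 5.1 (Sharpness).** *For every $c\in[0,3)$ and $\beta\in(0,1)$, there is an instance satisfying Assumptions 2.1–2.3 in which, throughout $\mathcal E_T$, the set $\widehat{\mathcal Q}_\delta$ is nonempty and*

$$
\max_{x\in\mathcal X}|\widehat F_\delta(x)-r_0(x)|>\delta+4e_T+c\bar Rh .
$$

*Proof.* Take $n=5$, $M=1$, $\bar R=1$, $\alpha=1/2$, and $\delta=0$. Let $\mathcal X$ consist of the portfolios

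$$
x(\sigma,\tau)=\tfrac1{12}(3+\sigma,\ 3-\sigma,\ 1+\tau,\ 1-\tau,\ 4),\qquad0\le\sigma\le3,\quad0\le\tau\le1 .
$$

The $\ell_1$ distance between two such portfolios is $(|\sigma-\sigma'|+|\tau-\tau'|)/6$.

Let $P_0$ be uniform on the zero vector and $(-1,1,1,-1,1)$. Let $P_1$ be uniform on $(0,0,1,-1,0)$ and $(-1,1,-1,1,1)$. With $p=1/2$, formula (2.1) returns the larger of two equally likely losses, so

$$
f_0=\tfrac16\max\{0,\ \sigma-\tau-2\},\qquad f_1=\tfrac16\max\{-\tau,\ \sigma+\tau-2\}.
$$

Audit the portfolios $x(3k/N,0)$ for $k=0,\dots,N$. Then $h\le1/6+1/(4N)$. The two risk functions agree when $\tau=0$, so the engine passes validation on $\mathcal E_T$.

We have $\min_{\mathcal X}f_0=0$ and $\min_{\mathcal X}f_1=-1/6$, the latter attained at $x(0,1)$. At $x(3,1)$ we have $f_0=0$ and $f_1=1/3$, so $\widehat F_\delta-r_0=1/2$ there. Choose $N$ large enough that $ch<1/2$, and then $T$ large enough that $4e_T+ch<1/2$. $\square$

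## 6. Limitations and conclusion

### 6.1. Scope of the guarantee

The proof retains the boundedness and independence assumptions of the original result. It also retains the radius $e_T$, which Fan's numerical study shows to be conservative at practical sample sizes. Proposition 5.1 concerns only the coverage coefficient in (4.1). We make no optimality claim for $e_T$ or for the bounds (4.3).

### 6.2. Conclusion

The regret certificate rests on two short calculations. Inequality (3.2) averages a Bernoulli estimate over loss thresholds, and inequality (4.2) carries the audit comparisons to every feasible portfolio. Together they prove the original guarantee with a smaller coverage term and without empirical-process theory.

## References

Brown, D.B., 2007. Large deviations bounds for estimating conditional value-at-risk. *Operations Research Letters* 35, 722–730.

Fan, Z., n.d. Validation-calibrated risk-function ambiguity for minimax-regret portfolio optimization. Manuscript.

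Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Le Boudec, J.-Y., 2026. An elementary proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2607.04387.

Massart, P., 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability* 18, 1269–1283.

Mehta, R., Roulet, V., Pillutla, K., Liu, L., Harchaoui, Z., 2022. Stochastic optimization for spectral risk measures. arXiv:2212.05149.

Mhammedi, Z., Guedj, B., Williamson, R.C., 2020. PAC-Bayesian bound for the conditional value at risk. arXiv:2006.14763.

Prashanth, L.A., Bhat, S.P., 2022. A Wasserstein distance approach for concentration of empirical risk estimates. *Journal of Machine Learning Research* 23. arXiv:1902.10709.

Reeve, H.W.J., 2024. A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651.

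Rockafellar, R.T., Uryasev, S., 2002. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* 26, 1443–1471.

Thomas, P., Learned-Miller, E., 2019. Concentration inequalities for conditional value at risk, in: *Proceedings of the 36th International Conference on Machine Learning*, PMLR 97, pp. 6225–6233.
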